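# Permutation Invariance Doubles the Embedding Dimension of Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine asymptotically the embedding dimension of continuous, node-permutation-invariant representations of attributed graphs. A graph with $n$ nodes is described by $N=\Theta(n^2)$ real numbers, and the smallest dimension that separates all non-isomorphic graphs was known to lie between $N$ and $2N$. We prove that it is $(2-o(1))N$, without any arithmetic condition on $n$. Untrained Graph Random Neural Features attain this value, so no architecture or training procedure can improve on their dimension by a constant factor. Below the threshold, every representation of dimension $(2-\varepsilon)N$ assigns the same vector to two graphs at edit distance $\Omega_\varepsilon(n^2)$. The proof rests on a new Borsuk–Ulam theorem for products of spheres, obtained from Morava $E$-theory.

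## 1. Introduction

Most methods for learning on graphs first map a graph to a vector in $\mathbb R^M$ and then process that vector. The map should ignore the numbering of the nodes, depend continuously on the attributes, and keep different graphs apart. Its designer has to decide how large $M$ must be.

Zambon, Alippi and Livi (2020) studied this question for Graph Random Neural Features (GRNF), whose coordinates are invariant networks with random weights. Their criterion for $M$ controls the distance between a given pair of graphs, up to an additive error. It leaves open how many coordinates are needed to keep *all* pairs apart at once, and whether a trained map could use substantially fewer than a random one.

If a graph is described by $N$ real attributes, a dimension count shows that $M\ge N$ is necessary. Genericity arguments show that about $2N$ coordinates suffice (Amir et al., 2023; Dym & Gortler, 2025; Cahill et al., 2025). The lower value is correct for graphs with numbered nodes. It is also correct for multisets of numbers, which can be sorted. We show that for unnumbered graphs the upper value is correct.

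The main results are Theorems 1 and 2.

- Theorem 1 shows that the least dimension $M^*(n)$ of a continuous invariant map separating all non-isomorphic $n$-node graphs is
$$M^*(n)=(2-o(1))\,N .$$
For infinitely many $n$ it is $2N-O(n)$. GRNF achieve separation almost surely with $2N+1$ features.
- Theorem 2 shows that with $M\le(2-\varepsilon)N$, two graphs receive the same vector although their edit distance is a constant fraction of the diameter of the graph space. Hence $2N$ is also the threshold for preserving distances at all macroscopic scales.

The lower bounds use only continuity and invariance. They apply to networks of any depth and tensor order.

Section 2 fixes the notation and Section 3 gives the upper bound. Section 4 presents the topological result, from which Sections 5 and 6 derive the two theorems. Section 7 discusses earlier work. The longer proofs are in the appendices.

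## 2. Notation

A graph on the nodes $\{1,\dots,n\}$ is an array $\mathbf A\in[0,1]^{\mathcal E}$. For directed graphs, $\mathcal E$ is the set of ordered pairs of nodes. For undirected graphs, it is the set of unordered pairs. In both cases it includes the diagonal, which holds the node attributes. Thus $N=|\mathcal E|$ equals $n^2$ or $n(n+1)/2$. All results hold in both cases.

A permutation $\pi\in S_n$ acts by $(\pi\star\mathbf A)_{ij}=\mathbf A_{\pi(i)\pi(j)}$. Graphs in the same orbit are isomorphic. The edit distance is
$$\operatorname{ed}(\mathbf A,\mathbf B)=\min_{\pi\in S_n}\|\mathbf A-\pi\star\mathbf B\|_1\in[0,N].$$

**Definition 1 (Representation).** A *representation* of dimension $M$ is a continuous $S_n$-invariant map $\mathbf z:[0,1]^{\mathcal E}\to\mathbb R^M$. It is *complete* if it takes different values on non-isomorphic graphs. We write $M^*(n)$ for the least dimension of a complete representation.

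Throughout, $\Gamma=(\mathbb Z/2)^r$, and $\mathbb R^\Gamma$ is its regular representation, which contains every character of $\Gamma$ once. The number of ones in the binary expansion of $m$ is $\alpha(m)$.

## 3. Graph random neural features

A graph neural feature of order $k$ (Zambon et al., 2020), with sigmoid activation $\sigma$, is
$$\psi(\,\cdot\,;\boldsymbol\theta)=\sigma\circ H_k\circ\sigma\circ F_{2,k}.$$
Here $F_{2,k}$ is an affine equivariant map from matrices to order-$k$ tensors, and $H_k$ is an affine invariant map to $\mathbb R$. The vector $\boldsymbol\theta$ lists their coefficients in the spanning sets of Maron et al. (2019). A GRNF map concatenates $M$ features with independent random parameters and scales them by $M^{-1/2}$.

**Proposition 1.** *A GRNF map with $M=2N+1$ features of order $n$ and standard Gaussian parameters is almost surely complete.*

Features of order $n$ separate each pair of non-isomorphic graphs. Pairs depend on $2N$ parameters, and each random feature removes one degree of freedom from the set of unseparated pairs. This is the finite witness argument of Amir et al. (2023); Appendix B.1 gives the details.

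## 4. A coincidence theorem for invariant maps

Near a graph whose automorphism group is $\Gamma$, the graph space looks like a Euclidean space divided by $\Gamma$. We first bound the embedding dimension of such quotients.

For integers $r,m\ge1$, put
$$h=r+1,\qquad d=2^h-1,\qquad K=md,$$
$$\nu=\sum_{i=1}^r\big(\alpha((2^i-1)m)-i\big),\qquad L=\nu d+1. \tag{1}$$
Appendix A.2 shows that $\nu$ is the $2$-adic valuation of a nonzero integer, so $\nu\ge0$. Call $(r,m)$ *admissible* if $\nu=0$ or $2^{2h+2\nu}$ divides $m$. For instance, $\nu=0$ when $m$ is a power of two.

**Proposition 2.** *Let $(r,m)$ be admissible and let $V=\mathbb R^\Gamma\otimes\mathbb R^\mu$ with $\mu\ge2m+2L$. Let $f$ be a continuous $\Gamma$-invariant map from the ball of radius $\sqrt r+1$ about the origin of $V$ to $\mathbb R^M$, where $M\le2K$. Then the ball contains points $u,v$ with*
$$f(u)=f(v)\qquad\text{and}\qquad\|u-\gamma v\|_2\ge1\quad\text{for all }\gamma\in\Gamma. \tag{2}$$

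To outline the proof, we parametrize pairs $(u,v)$ satisfying the inequality in (2) by a product of $h$ spheres. If $f(u)-f(v)$ never vanishes, a certain Euler class is zero. In cohomology modulo $2$, this class is governed by the integer
$$\prod_{i=1}^r\binom{2^im-1}{m},$$
whose $2$-adic valuation is $\nu$. The integer is odd only when $m$ is a power of two, which is too restrictive for general $n$.

We therefore compute the Euler class in Morava $E$-theory and map it to a regular local ring of characteristic zero. In that ring the number $2$ has order $d$, so a factor $2^\nu$ only shifts degrees by $\nu d$. Enlarging each sphere by $L$ complex dimensions makes room for this shift. Appendix A contains the full proof.

Admissible values of $m$ are dense enough that little is lost by rounding to one.

**Corollary 1.** *Let $r\ge4$ and $\mu\ge2^{3r^2}$. The conclusion of Proposition 2 holds for $V=\mathbb R^\Gamma\otimes\mathbb R^\mu$ whenever $M\le(2-2^{4-r})\dim V$.*

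*Proof.* Let $q$ be the power of two with $2^rq\le\mu<2^{r+1}q$. Put $a=\lfloor\mu/(2q)\rfloor-1$ and $m=aq$. Since $1\le a<2^r$, we have $\alpha((2^i-1)m)\le i+r$, and hence $\nu\le r^2$. Moreover,
$$q>2^{3r^2-r-1}\ge2^{2h+2r^2}.$$
So $(r,m)$ is admissible and $L\le q$, which gives $2m+2L\le\mu$. Finally, $2m\ge\mu-4q\ge(1-2^{2-r})\mu$, so
$$2K\ge(1-2^{2-r})(2^{r+1}-1)\mu\ge(2-2^{4-r})\,2^r\mu.\qquad\square$$

## 5. The dimension of a complete representation

**Theorem 1.** *As $n\to\infty$,*
$$\Big(2-O\big(2^{-\sqrt{(\log_2n)/3}}\big)\Big)N\;\le\;M^*(n)\;\le\;2N+1 .$$
*For $n$ of the form $2^r+2$, we have $M^*(n)\ge2N-O(n)$.*

For $2^r\le n$, let $\Gamma$ act on the nodes with $\lfloor n/2^r\rfloor$ regular orbits, fixing the remaining nodes. An entry in $\mathcal E$ has trivial stabilizer if its endpoints lie in different orbits and are not both fixed. This excludes at most $n2^r$ entries. The entries with trivial stabilizer therefore span a subspace
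$$\mathbb R^\Gamma\otimes\mathbb R^\mu\subseteq\mathbb R^{\mathcal E},\qquad 2^r\mu\ge N-n2^r. \tag{3}$$

*Proof of Theorem 1.* The upper bound is Proposition 1.

**1)** Choose a $\Gamma$-invariant $\mathbf A_0\in(0,1)^{\mathcal E}$ with distinct values on distinct $\Gamma$-orbits of entries. We claim that its automorphism group is $\Gamma$.

An automorphism $\pi$ maps every entry into its own $\Gamma$-orbit. Fix a node $i$ in a regular orbit. Its diagonal entry shows that $\pi(i)\in\Gamma i$, so after composing with an element of $\Gamma$ we may assume $\pi(i)=i$. For any node $j$, some $\gamma\in\Gamma$ maps the entry $ij$ to the entry $i\,\pi(j)$. If $\gamma i=i$, then $\gamma$ is the identity and $\pi(j)=j$. Otherwise the graph is undirected, $\gamma j=i$ and $\gamma i=\pi(j)$. As $\gamma$ is an involution, again $\pi(j)=j$.

**2)** Let $V\subseteq\mathbb R^{\mathcal E}$ be a $\Gamma$-invariant subspace, and let $\mathbf z$ be a representation. On the ball of radius $\sqrt r+1$ in $V$, put $f(v)=\mathbf z(\mathbf A_0+\eta v)$. Take $\eta>0$ so small that every entry stays in $[0,1]$ and moves by less than half the smallest gap between distinct values of $\mathbf A_0$.

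The map $f$ is $\Gamma$-invariant. An isomorphism between $\mathbf A_0+\eta u$ and $\mathbf A_0+\eta v$ must preserve $\mathbf A_0$, so it belongs to $\Gamma$. Any pair satisfying (2) thus shows that $\mathbf z$ is not complete.

**3)** Take $r=\lfloor\sqrt{(\log_2n)/3}\rfloor$ and let $V$ be the subspace (3). For large $n$ we have $r\ge4$ and $\mu\ge n\ge2^{3r^2}$. Corollary 1 gives
$$M^*(n)>(2-2^{4-r})(N-n2^r)=(2-O(2^{-r}))N .$$

**4)** Let $n=2^r+2$ with $r\ge2$, so there are one regular orbit and two fixed nodes. In the directed case, every character occurs in $\mathbb R^{\mathcal E}$ at least $2^r+4$ times, and we take $m=2^{r-1}$.

In the undirected case, fix $\gamma\in\Gamma$, possibly the identity. The entries $\{i,\gamma i\}$ within the regular orbit contribute one copy of each character that is trivial on $\gamma$. The entries joining this orbit to the fixed nodes contribute two regular representations. Every character therefore occurs at least $2^{r-1}+2$ times, and we take $m=2^{r-2}$.

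In both cases $\nu=0$ and $L=1$. Proposition 2 gives $M^*(n)>2m(2^{r+1}-1)=2N-O(n)$. $\square$

## 6. Distance preservation below the threshold

The two graphs found above may be very close, and confusing them could be harmless. The next result shows that a representation below the threshold also confuses graphs that are far apart.

**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every representation $\mathbf z$ of dimension $M\le(2-\varepsilon)N$, there are graphs $\mathbf A,\mathbf B$ with*
$$\mathbf z(\mathbf A)=\mathbf z(\mathbf B),\qquad\operatorname{ed}(\mathbf A,\mathbf B)\ge cN .$$

The proof, in Appendix B.2, makes two changes to that of Theorem 1. The base graph is random subject to $\Gamma$-invariance, so that even its approximate automorphisms are close to $\Gamma$. The perturbations come from a subspace whose vectors are spread over a constant fraction of the entries.

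Theorem 2 limits every model with a graph-level bottleneck of width $(2-\varepsilon)N$, whatever follows the bottleneck. Any decoder reconstructs $\mathbf A$ or $\mathbf B$ with edit error at least $cN/2$. Any readout errs by at least $cN/2$ on one of them when predicting the $1$-Lipschitz target $\operatorname{ed}(\,\cdot\,,\mathbf A)$.

The doubling also occurs when only the node attributes are continuous. Appendix B.3 proves the following.

**Corollary 2.** *Consider unweighted simple graphs on $n$ nodes with node attributes in $[0,1]^F$. The least dimension of a complete invariant map that is continuous in the attributes is $(2-o(1))nF$ as $n\to\infty$.*

For $F=1$, sorting shows that $n$ coordinates suffice in the absence of edges. Allowing finitely many edge structures leaves the dimension of the domain unchanged, but doubles the embedding dimension.

## 7. Related work

Upper bounds of about twice the input dimension were established by Dym and Gortler (2025) for semialgebraic invariants and by Amir et al. (2023) for analytic ones. Proposition 1 applies their principle to GRNF, whose separation power goes back to Keriven and Peyré (2019). Cahill et al. (2025) showed that $2N$ generic max filters separate the orbits of a finite group, and such maps are bi-Lipschitz (Balan & Tsoukanis, 2023). Together with Theorem 1, this shows that the least dimension of a bi-Lipschitz graph representation is also $(2-o(1))N$. Recent work addresses the distortion of invariant maps (Cahill et al., 2026) and the number of random features needed for kernel distances on manifolds (Dutta & Dutta, 2026).

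Lower bounds at the level of the input dimension appear in Wagstaff et al. (2022), who used the Borsuk–Ulam theorem for functions on sets, and in Amir et al. (2023). The closest result on the algebraic side is due to Dufresne and Jeffries (2015). They bound the size of separating sets through isotropy subgroups, and their bound can approach twice the dimension. Localizing at a symmetric point is thus an established idea. Their result concerns polynomial invariants over an algebraically closed field, and does not apply to continuous maps on real inputs. We know of no earlier bound of order $2N$ for continuous graph representations.

The use of binomial coefficients modulo $2$ to obstruct maps from products of spheres goes back to Hopf (1941). Astey (1980) and Davis (1984) used Brown–Peterson cohomology to obtain obstructions for real projective spaces when these coefficients are even. The case $r=1$ of Proposition 2 is essentially a weak form of Davis's theorem. It gives only $(3/2-o(1))N$ for graphs, because an involution of the entries has a $(-1)$-eigenspace of dimension at most $N/2$. Reaching $2N$ by this method requires groups of unbounded rank.

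Drinfeld's rings were applied to the cohomology of classifying spaces by Greenlees and Strickland (1999), among others. The quotient modules of Appendix A.4 are standard (Elmendorf et al., 1997, Ch. V).

## 8. Conclusions and future work

A continuous representation that ignores node order needs asymptotically twice as many coordinates as the graph has attributes. With a constant factor fewer, it identifies graphs at macroscopic edit distance. With $2N+1$ coordinates, random untrained features already separate all graphs.

These results concern dimension and continuous attributes. The order-$n$ features of Proposition 1 are expensive to evaluate, and on a finite set of graphs one real coordinate suffices for separation. Two questions remain open: whether $M^*(n)=2N-n^{1+o(1)}$ for all $n$, and how the best constant $c$ in Theorem 2 depends on $\varepsilon$.

## A. Proof of Proposition 2

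Fix an admissible pair $(r,m)$ and use the notation (1).

### A.1. Reduction to a product of spheres

Let $\widehat\Gamma=\Gamma\times\mathbb Z/2=(\mathbb Z/2)^h$. For $\chi\in\{0,1\}^h$, let $\mathbb C_\chi$ be the complex line on which $\gamma$ acts by $(-1)^{\chi\cdot\gamma}$. Let $\epsilon_j$ be the $j$-th unit vector. Let $\mathcal C_j$ be the set of the $2^{j-1}$ vectors whose last nonzero coordinate is the $j$-th. Define
$$W_j=\mathbb C_{\epsilon_j}^{\,L}\oplus\bigoplus_{\chi\in\mathcal C_j}\mathbb C_\chi^{\,m},\qquad X=S(W_1)\times\dots\times S(W_h),$$
where $S(W)$ is the unit sphere of $W$.

**Lemma 1.** *Every continuous $\widehat\Gamma$-equivariant map $X\to\mathbb C_{\epsilon_h}^{\,K}$ has a zero.*

We first deduce Proposition 2 from this lemma.

**1)** Every character of $\Gamma$ has real multiplicity at least $2m+2L$ in $V$. Each $W_j$ therefore embeds isometrically and $\Gamma$-equivariantly in $V$. The images of $W_1,\dots,W_r$ are mutually orthogonal, since they involve different characters. For $w\in X$, put
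$$a=w_1+\dots+w_r,\qquad u=a+\tfrac12w_h,\qquad v=a-\tfrac12w_h .$$
Both $u$ and $v$ lie in the ball, and $\|u-v\|_2=1$.

**2)** Let $\gamma\in\Gamma$ be nonzero, and let $j$ be its first nonzero coordinate. Then $\gamma$ acts as $-1$ on $W_j$, so $\|a-\gamma a\|_2\ge2$. Hence $\|u-\gamma v\|_2\ge2-1=1$.

**3)** The map $w\mapsto f(u)-f(v)$ is $\Gamma$-invariant. The last generator of $\widehat\Gamma$ negates $w_h$ and fixes the other $w_j$, so it negates this map. Since $\mathbb R^M\subseteq\mathbb C^K$, Lemma 1 provides a zero. This proves (2).

The rest of this appendix proves Lemma 1.

### A.2. An identity over the integers

Define polynomials over $\mathbb Z[t_1,\dots,t_h]$ by
$$Q_0(z)=z,\qquad P_j=Q_{j-1}(t_j),\qquad Q_j(z)=Q_{j-1}(z)\big(Q_{j-1}(z)+P_j\big).$$
The polynomial $P_j$ involves only $t_1,\dots,t_j$. It is homogeneous of degree $2^{j-1}$, monic of that degree in $t_j$, and divisible by $t_j$.

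By induction, $Q_j$ is additive in $z$ modulo $2$, and $Q_j(z)\equiv Q_{j-1}(z)\,Q_{j-1}(z+t_j)$. Therefore
$$P_j\equiv\prod_{\chi\in\mathcal C_j}(\chi_1t_1+\dots+\chi_ht_h)\pmod 2. \tag{4}$$
Put
$$p_j=t_j^LP_j^m,\qquad\omega=\prod_{j=1}^hP_j^m .$$
The polynomial $\omega$ has degree $K$.

We expand fractions in the ring
$$\mathcal L=\mathbb Z[[t_1/t_2,\dots,t_{h-1}/t_h]]\,[t_1^{\pm1},\dots,t_h^{\pm1}],$$
in which every $P_j$ is a unit. For a polynomial $g$, let $\lambda(g)$ be the coefficient of $(t_1\cdots t_h)^{-1}$ in $g/(p_1\cdots p_h)$.

For a monic polynomial $p(t)$ over any ring $A$, the coefficient of $t^{-1}$ in the expansion of $g/p$ at infinity is the coefficient of $t^{\deg p-1}$ in the remainder of $g$. This functional defines a perfect pairing on $A[t]/(p)$, because its matrix on the monomial basis is anti-triangular with ones on the anti-diagonal. Apply this to $t_h,\dots,t_1$ in turn. It follows that $\lambda$ vanishes on $(p_1,\dots,p_h)$, and that $(g,g')\mapsto\lambda(gg')$ is a perfect pairing on the free abelian group
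$$B=\mathbb Z[t_1,\dots,t_h]/(p_1,\dots,p_h).$$
Directly from the definition,
$$\lambda(\omega g)=\text{the coefficient of }(t_1\cdots t_h)^{L-1}\text{ in }g. \tag{5}$$

**Lemma 2.** *There are homogeneous integer polynomials $\omega',z_1,\dots,z_h$ such that*
$$t_h^K=2^\nu\omega+2^{\nu+1}\omega'+\sum_jz_jp_j,$$
*where every nonzero term has degree $K$.*

*Proof.* Let $\varphi=t_h^d/(P_1\cdots P_h)\in\mathcal L$.

**1)** We compute the constant term of
$$\varphi^m=t_h^K\,Q_r(t_h)^{-m}\prod_{j\le r}P_j^{-m}.$$
Put $a_j=(2^{h-j}-1)m$, so that $a_r=m$, $a_0=K$ and $a_{j-1}=2a_j+m$. For $1\le j\le r$ and $U=Q_{j-1}(t_h)$,
$$Q_j(t_h)^{-a_j}P_j^{-m}=\sum_{k\ge0}\binom{-a_j}{k}U^{-2a_j-k}P_j^{\,k-m}.$$

None of $U,t_h,P_1,\dots,P_{j-1}$ involves $t_j$. In $P_j^{k-m}$, all exponents of $t_j$ are positive when $k>m$ and negative when $k<m$. The part of the sum that is free of $t_j$ is therefore
$$\binom{-a_j}{m}Q_{j-1}(t_h)^{-a_{j-1}}.$$
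Eliminating $t_r,\dots,t_1$ in this order, we find that the constant term of $\varphi^m$ is
$$\prod_{j=1}^r\binom{-a_j}{m}=\pm\prod_{i=1}^r\binom{2^im-1}{m}=\pm\prod_{i=1}^r\frac{2^i-1}{2^i}\binom{2^im}{m}.$$
By Legendre's formula, $\binom{2^im}{m}$ has $2$-adic valuation $\alpha((2^i-1)m)$. So the constant term has valuation exactly $\nu$.

**2)** We claim that, for every monomial $t^\beta$,
$$\lambda(t_h^Kt^\beta)\equiv2^\nu\lambda(\omega t^\beta)\pmod{2^{\nu+1}}. \tag{6}$$
By homogeneity, both sides vanish unless $|\beta|=h(L-1)$. The left side is the coefficient of $\varphi^m$ at the exponent $(L-1,\dots,L-1)-\beta$. When this exponent is zero, (6) follows from step 1 and (5). If $\nu=0$, there is no other case.

Suppose $\nu>0$, and put $s=2^{2h+\nu}$. By admissibility, $\varphi^m=(g^s)^{2^\nu}$ for some $g\in\mathcal L$. Since $g^s\equiv g(t_1^s,\dots,t_h^s)$ modulo $2$,
$$\varphi^m\equiv g(t_1^s,\dots,t_h^s)^{2^\nu}\pmod{2^{\nu+1}}.$$
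The coordinates of our exponent have absolute value at most $h(L-1)=h\nu d<s$. If the exponent is nonzero, it is not divisible by $s$, so the left side of (6) vanishes modulo $2^{\nu+1}$. The right side vanishes by (5).

**3)** Since the pairing is perfect, (6) gives $t_h^K-2^\nu\omega\in2^{\nu+1}B$. Lift this relation to polynomials and take its homogeneous part of degree $K$. $\square$

### A.3. Nonvanishing in Drinfeld's ring

Let $\Bbbk=\overline{\mathbb F}_2$. We use three published results.

**(F1)** (Goerss & Hopkins, 2004.) Morava $E$-theory of height $h$ is a commutative ($E_\infty$) ring spectrum $E$. It is $2$-periodic, has no odd homotopy, and satisfies $\pi_0E=E_0=W(\Bbbk)[[u_1,\dots,u_{h-1}]]$. Its formal group law is the universal deformation of a formal group law of height $h$ over $\Bbbk$.

Put $S=E_0[[t_1,\dots,t_h]]$. For $\chi\in\{0,1\}^h$, let $t_\chi$ be the formal-group sum of those $t_j$ with $\chi_j=1$. Write $[2](z)$ for the formal-group sum of $z$ with itself.

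**(F2)** (Drinfeld, 1974, Prop. 4.3.) The ring $R$ classifying full level-$2$ structures on this formal group is a quotient of $S$. It is a regular local ring of dimension $h$, with maximal ideal $\mathfrak m=(t_1,\dots,t_h)$ and residue field $\Bbbk$. In $R[[z]]$,
$$[2](z)=(\text{unit})\cdot\prod_{\chi\in\{0,1\}^h}(z-t_\chi). \tag{7}$$

**(F3)** (Valabrega & Valla, 1978.) Suppose that the initial forms of some elements of a Noetherian local ring form a regular sequence in its associated graded ring. Then the elements form a regular sequence, and their initial forms generate the initial ideal of the ideal they generate.

The associated graded ring of $R$ is $\Bbbk[t_1,\dots,t_h]$. For $\chi\ne0$, the initial form of $t_\chi$ is $\sum_j\chi_jt_j$.

Equation (7) has two consequences. First, $[2](t_j)=0$ in $R$. Second, comparing coefficients of $z$ shows that $2$ is a unit times $\prod_{\chi\ne0}t_\chi$. Thus $2\in\mathfrak m^d$, and its initial form $\delta$ is a nonzero polynomial of degree $d$.

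Define
$$e_j=t_j^L\prod_{\chi\in\mathcal C_j}t_\chi^{\,m}\in S .$$

**Lemma 3.** *In $R$, the elements $e_1,\dots,e_h$ form a regular sequence, and $t_h^K\notin(e_1,\dots,e_h)$.*

*Proof.*

**1)** By (4), the initial form of $e_j$ is the reduction $\bar p_j$ of $p_j$ modulo $2$. Each $\bar p_j$ is monic in $t_j$ and involves only $t_1,\dots,t_j$. These forms are therefore a regular sequence, and (F3) applies.

**2)** We show that
$$e_j-p_j\in\mathfrak m^{\deg p_j+L}. \tag{8}$$
Say that $x,y\in\mathfrak m^D$ agree to precision $k$ if $x-y\in\mathfrak m^{D+k}$. By (4), $\prod_{\chi\in\mathcal C_j}t_\chi$ and $P_j$ agree to precision $1$, with $D=2^{j-1}$. Taking a common power does not reduce the precision, and neither does multiplying by $t_j^L$. This proves (8) when $\nu=0$.

Since $x^2-y^2=2y(x-y)+(x-y)^2$, squaring raises the precision from $k$ to $\min\{k+d,2k\}$. After $h+\nu$ squarings, the precision is at least $2^h+\nu d\ge L$. When $\nu>0$, admissibility ensures that $2^{h+\nu}$ divides $m$, and (8) follows.

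**3)** By Lemma 2 and (8), $t_h^K$ is congruent modulo $(e_1,\dots,e_h)$ to an element
$$\xi=2^\nu\omega+2^{\nu+1}\omega'+\zeta,\qquad\zeta\in\mathfrak m^{K+L}.$$
The first term has order $K+\nu d$, and the other two have larger order. The initial form of $\xi$ is thus $\delta^\nu\bar\omega$. If $t_h^K$ belonged to $(e_1,\dots,e_h)$, then (F3) would give $\delta^\nu\bar\omega\in(\bar p_1,\dots,\bar p_h)$.

**4)** Choose a monomial $t^\beta$ with nonzero coefficient in $\delta^\nu$. Its degree is $\nu d=L-1$, so $g=(t_1\cdots t_h)^{L-1}/t^\beta$ is a polynomial. Extend $\lambda$ to coefficients in $\Bbbk$. By (5), $\lambda(\delta^\nu\bar\omega g)\ne0$. But $\lambda$ vanishes on $(\bar p_1,\dots,\bar p_h)$, a contradiction. $\square$

### A.4. Proof of Lemma 1

Suppose that an equivariant map $X\to\mathbb C_{\epsilon_h}^{\,K}$ has no zero. We will contradict Lemma 3.

**1)** View $\widehat\Gamma$ as the $2$-torsion of the torus $T=(S^1)^h$. Extend $\mathbb C_\chi$ to $T$ by the character with exponents $\chi\in\{0,1\}^h$. This makes each $W_j$, and hence $X$, a $T$-space. Write $Z_G=EG\times_GZ$ for the Borel construction.

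Let $\mathbf S=E^{BT}$ be the commutative ring spectrum of maps from $BT$ to $E$. Normalize Thom classes to degree zero using periodicity. Then $\mathbf S$ has no odd homotopy and $\pi_0\mathbf S=S$, where $t_j$ is the Euler class of $\mathbb C_{\epsilon_j}$. The Euler class of $W_j$ is $e_j$, and that of $\mathbb C_{\epsilon_j}^{\otimes2}$ is $[2](t_j)$.

Our map gives a nowhere-zero section of the bundle over $X_{\widehat\Gamma}$ associated with $\mathbb C_{\epsilon_h}^{\,K}$. Hence
$$t_h^K\ \text{maps to zero in}\ E^0(X_{\widehat\Gamma}). \tag{9}$$

**2)** For an $\mathbf S$-module $\mathbf M$ and $x\in S$, let $\mathbf M/x$ denote the cofibre of multiplication by $x$. For a $T$-space $Z$ and a complex representation $W$ with Euler class $e(W)$, the Gysin cofibre sequence identifies the pullback
$$E^{Z_T}\to E^{(Z\times S(W))_T}$$
with the map of $\mathbf S$-modules $E^{Z_T}\to E^{Z_T}/e(W)$.

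Now $X_{\widehat\Gamma}\simeq(T/\widehat\Gamma\times X)_T$ and $T/\widehat\Gamma=\prod_jS(\mathbb C_{\epsilon_j}^{\otimes2})$. Applying the identification $2h$ times, we see that $\mathbf S\to E^{X_{\widehat\Gamma}}$ is the map to the iterated cofibre
$$\mathbf S\to\mathbf S/\big([2](t_1),\dots,[2](t_h),e_1,\dots,e_h\big). \tag{10}$$

**3)** Both $S$ and $R$ are regular local rings, so the kernel $J$ of $S\to R$ is generated by a regular sequence $g_1,\dots,g_h$. Set
$$\mathbf R=\mathbf S/g_1\otimes_{\mathbf S}\dots\otimes_{\mathbf S}\mathbf S/g_h .$$
By regularity, $\pi_0\mathbf R=R$ and $\mathbf R$ has no odd homotopy.

Multiplication by $g_i$ on $\mathbf S/g_i$ becomes null after precomposition with $\mathbf S\to\mathbf S/g_i$. It therefore factors through a map $\Sigma\mathbf S\to\mathbf S/g_i$. That map is null, because $\pi_1(\mathbf S/g_i)=0$. So each $g_i$, and consequently every element of $J$, acts null-homotopically on $\mathbf R$.

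**4)** For $x\in J$, step 3 shows that $\mathbf R\to\mathbf R/x$ has a retraction. Any module map $\mathbf M\to\mathbf R$ thus extends over $\mathbf M/x$, through $\mathbf M/x\to\mathbf R/x\to\mathbf R$.

Every $[2](t_j)$ lies in $J$, so $\mathbf S\to\mathbf R$ extends over $\mathbf S/([2](t_1),\dots,[2](t_h))$. Taking cofibres by $e_1,\dots,e_h$, we conclude that the map $\mathbf S\to\mathbf R/(e_1,\dots,e_h)$ factors through (10).

**5)** Since $e_1,\dots,e_h$ is a regular sequence in $R$,
$$\pi_0\big(\mathbf R/(e_1,\dots,e_h)\big)=R/(e_1,\dots,e_h).$$
By (9) and step 4, $t_h^K$ vanishes in this ring. This contradicts Lemma 3. $\square$

## B. Remaining proofs

### B.1. Proof of Proposition 1

**1)** For $\Theta\in\mathbb R^{n\times n}$ and $b\in\mathbb R$, the tensor with entries $\sum_{k,l}\Theta_{kl}\mathbf A_{i_ki_l}+b$ at $(i_1,\dots,i_n)$ is an affine equivariant function of $\mathbf A$. Summation over tuples of distinct indices is linear and invariant. The features of order $n$ therefore include
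$$\mathbf A\mapsto\sigma\Big(\sum_{\pi\in S_n}\sigma\big(\langle\Theta,\pi\star\mathbf A\rangle+b\big)\Big).$$

Let $\mathbf A,\mathbf B$ be non-isomorphic. Choose $\Theta$ so that $\langle\Theta,\cdot\rangle$ takes disjoint sets of values on their two finite orbits. The functions $b\mapsto\sigma(s+b)=e^b/(e^b+e^{-s})$ are linearly independent for distinct $s$, since they have distinct poles as functions of $e^b$. Some $b$ therefore separates the two graphs.

Consequently, $D(\mathbf A,\mathbf B;\boldsymbol\theta)=\psi(\mathbf A;\boldsymbol\theta)-\psi(\mathbf B;\boldsymbol\theta)$ is a nonzero analytic function of $\boldsymbol\theta\in\mathbb R^p$, where $p$ is the number of parameters.

**2)** At each zero of a nonzero analytic function, some partial derivative, possibly of order zero, vanishes and has nonzero gradient. Consider the tuples $(\mathbf A,\mathbf B,\boldsymbol\theta_1,\dots,\boldsymbol\theta_M)$ with $\mathbf A,\mathbf B$ non-isomorphic and $D(\mathbf A,\mathbf B;\boldsymbol\theta_i)=0$ for every $i$. Choosing one such derivative for each $i$ covers these tuples by countably many smooth submanifolds of codimension $M$ in $\mathbb R^{2N+pM}$.

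For $M=2N+1$, these manifolds have dimension less than $pM$. Their projections to the parameter space $\mathbb R^{pM}$ have measure zero. $\square$

### B.2. Proof of Theorem 2

Let $\Gamma$ act on the nodes as in Section 5. Call a permutation *$\tau$-close* if it agrees with some element of $\Gamma$ on all but at most $\tau n$ nodes.

**Lemma 4.** *Fix $r$ and $\tau>0$. There is $c_0>0$ such that, for large $n$, some $\Gamma$-invariant $\mathbf A_0\in\{0,1\}^{\mathcal E}$ satisfies $\|\mathbf A_0-\pi\star\mathbf A_0\|_1\ge c_0N$ for every $\pi$ that is not $\tau$-close.*

*Proof.* Assign independent fair bits to the $\Gamma$-orbits of entries. Fix a permutation $\pi$ that is not $\tau$-close, and call an entry $e$ *displaced* if $\pi e\notin\Gamma e$.

Let $i$ lie in a regular orbit. At most one $\gamma\in\Gamma$ satisfies $\gamma i=\pi(i)$. If the entry $ij$ is not displaced, then either $\pi(j)=\gamma j$ for this $\gamma$, or $j\in\Gamma\pi(i)$. So at least $\tau n-2^r$ choices of $j$ give displaced entries. For large $n$, there are at least $\tau n^2/4$ displaced entries in total.

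Each displaced entry determines a pair of distinct orbits $\{\Gamma e,\Gamma\pi e\}$, and each orbit occurs for at most $2^{r+1}$ entries. We can greedily select at least $\tau n^2/2^{r+4}$ entries whose pairs are disjoint. For these entries, the events $(\mathbf A_0)_e\ne(\mathbf A_0)_{\pi e}$ are independent and have probability $1/2$.

By Hoeffding's inequality, at least a quarter of the events occur, except with probability $e^{-\Omega(n^2)}$. A union bound over the $n!$ permutations finishes the proof. $\square$

We also use Kashin's theorem (1977): for every $\vartheta\in(0,1)$ there is $\kappa_0>0$ such that every $\mathbb R^\mu$ has a subspace $U$ of dimension at least $(1-\vartheta)\mu$ on which $\|x\|_1\ge\kappa_0\sqrt\mu\,\|x\|_2$.

**1)** Fix $r\ge4$ and $\vartheta>0$ with $(2-2^{4-r})(1-\vartheta)>2-\varepsilon$. Inside the space (3), take $V=\mathbb R^\Gamma\otimes U$. For large $n$, Corollary 1 applies to $V$ and every $M\le(2-\varepsilon)N$. Summing Kashin's inequality over the $2^r$ copies of $U$ gives a constant $\kappa=\kappa(\varepsilon)>0$ with
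$$\|x\|_1\ge\kappa\sqrt N\,\|x\|_2\qquad(x\in V).$$

**2)** Put $\varrho=\sqrt r+1$ and $\eta=\kappa/(4\varrho^2)$. Let $C(v)$ be the vector $\eta\sqrt N\,v$ with every entry clipped to $[-1,1]$. The map $C$ is continuous and $\Gamma$-equivariant.

Since $(|x|-1)_+\le x^2$, clipping moves $\eta\sqrt N\,v$ by at most $\eta^2\varrho^2N$ in $\ell_1$ when $\|v\|_2\le\varrho$. If $u,v$ lie in this ball and $\|u-\gamma v\|_2\ge1$, then
$$\|C(u)-\gamma\star C(v)\|_1\ge\eta\kappa N-2\eta^2\varrho^2N=c_1N,\qquad c_1=\eta\kappa/2. \tag{11}$$

**3)** Take $\mathbf A_0$ from Lemma 4 with $\tau=c_1/64$, and define
$$\Phi(v)=\tfrac14\mathbf 1+\tfrac12\mathbf A_0+\tfrac18C(v)\in[0,1]^{\mathcal E}.$$
Corollary 1, applied to $\mathbf z\circ\Phi$, gives $u,v$ satisfying (2). The graphs $\mathbf A=\Phi(u)$ and $\mathbf B=\Phi(v)$ have the same representation.

**4)** Let $\pi\in S_n$. If $\pi$ agrees with some $\gamma\in\Gamma$ outside $\tau n$ nodes, then $\pi\star\mathbf B$ and $\gamma\star\mathbf B$ differ in at most $2\tau n^2\le4\tau N$ entries. By (11),
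$$\|\mathbf A-\pi\star\mathbf B\|_1\ge c_1N/8-4\tau N=c_1N/16 .$$
Otherwise $\mathbf A_0$ and $\pi\star\mathbf A_0$ differ in at least $c_0N$ entries. Each of these contributes at least $1/4$ to $\|\mathbf A-\pi\star\mathbf B\|_1$. The theorem follows with $c=\min\{c_1/16,\,c_0/4\}$. $\square$

### B.3. Proof of Corollary 2

**1)** For the upper bound, repeat Appendix B.1, letting the linear form $\langle\Theta,\cdot\rangle$ also act on the node attributes. There are finitely many pairs of edge structures, and for each of them the attributes have $2nF$ degrees of freedom. Hence $2nF+1$ features suffice.

**2)** For the lower bound, the attribute space $\mathbb R^{n\times F}$ contains $\mathbb R^\Gamma\otimes\mathbb R^\mu$ with $\mu=F\lfloor n/2^r\rfloor$. Steps 1 and 2 of Appendix B.2 apply with $nF$ in place of $N$.

Take an undirected $\mathbf A_0$ from Lemma 4 with $\tau=c_1/4$, and erase its diagonal. This changes each mismatch count by at most $n$. For large $n$, every automorphism of the resulting simple graph is therefore $\tau$-close.

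Give this graph the node attributes $(\mathbf 1+C(v))/2$. If $M\le(2-\varepsilon)nF$, Corollary 1 yields two attribute arrays with the same representation. By (11), their $\ell_1$ distance after any $\tau$-close permutation is at least $(c_1/2-\tau)nF>0$. The two attributed graphs are thus not isomorphic. $\square$
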